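# Key Relay and Secure Network Coding: A Capacity Gap With Two Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Key relay combines link keys with free public discussion, whereas secure network coding must do all its communication over the links. Ando *et al.* proved the two equivalent for two terminals and a one-symbol key. They separated them for four terminals, against one-shot linear codes over the ternary field. We show that the equivalence fails for every other terminal count and key length, and that it fails at the level of capacity. For every finite field and every pair $(r,\ell)\ne(2,1)$ with $r\ge2$ and $\ell\ge1$, we construct a planar network with $r$ terminals and a restricted family of wiretap sets. On this network, a one-shot linear key relay protocol yields a perfectly secret key of $\ell$ symbols, while no secure network code has rate above $(1-1/531)\ell$. The converse allows nonlinear operations, arbitrary blocklength, two-way interaction, private randomness at every vertex, and sublinear leakage. It also applies when the terminals only need to agree on a random key. In the other direction, every linear key relay protocol on a connected graph can be simulated by network coding with a rate loss at most logarithmic in the number of vertices.

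**Index Terms:** Information inequalities, key relay, secret-key capacity, secure network coding, undirected networks.

## I. Introduction

In a quantum key distribution network, neighboring nodes hold shared keys, and distant terminals build a common key from them by public announcements. This procedure is a *key relay protocol* (KRP). In *secure network coding* (SNC) [3], the same links carry messages and there is no public channel. In both settings, an eavesdropper observes one set of links from a known family. A KRP can imitate any SNC by using the link keys as one-time pads [1], [2]. We study the opposite direction: can the loss of public discussion reduce the secret rate that a network supports?

A small example shows why it might. Join $a$ to $c$, and $c$ to $b$, by two parallel edges each. Suppose that $a$ holds a symbol $X_1$ and $b$ holds a symbol $X_2$. We would like the edges at $a$ to carry $X_2$ and $X_1-X_2$, and the edges at $b$ to carry $X_1$ and $X_1-X_2$. These values are consistent at every vertex, yet no vertex can send first. Key relay has no such difficulty, because its edge symbols exist from the start and announcements only correct them. The work lies in building a network whose secrecy requirements force such a pattern on every code, including long nonlinear codes that meet the requirements only approximately.

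Kato, Fujiwara, and Tsurumaru [2] found a one-shot advantage of KRP when several pairs request independent keys, and conjectured that a single pair admits no advantage. Ando *et al.* [1] then treated one common key. They proved equivalence for two terminals and a one-symbol key [1, Thm. 4]. Their central result is a separation on $K_4$, with four terminals over $\mathbb F_3$, against linear codes that use each edge once [1, Thm. 6]. That result leaves open nonlinear codes, other fields, three terminals, longer two-terminal keys, and the existence of a capacity gap. We obtain a separation in all these cases.

### A. Connections to Secret-Key Agreement and Network Coding

When no edge is tapped, the secret-key capacity of a pairwise independent network equals the multicast capacity of the same undirected graph, by a theorem of Chan [4]. Our examples show that this equality does not survive edge wiretapping. Like the example in [1], they use restricted wiretap families, which were studied for SNC by Cui, Ho, and Kliewer [5]. Our converse covers key agreement over the links as well as message delivery, a distinction made in [2] and by Langberg and Effros [6].

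Several ingredients come from earlier work. The use of three edge classes carrying two symbols and a combination of them comes from the $K_4$ example of [1]. So does the idea of opposing local consistency to causal generation. The independence of the two sides of a cut is classical [7]. Our partition inequality is the multiparty form of an inequality of Data, Prabhakaran, and Prabhakaran [8, Lemma 6]. Liu, Li, and Li [9, Lemma 4] develop the same accounting of transmissions for multiple unicast. The new ingredients are the ladder network, the causal inequality in Lemma 4, and the argument that makes this inequality apply to all codes of nearly full rate.

### B. Contributions and Organization

Let $C_{\rm SNC}$ be the capacity of interactive SNC, defined in Section II. The following results hold over every finite field.

1. On a planar network with two terminals and 20 vertices, a linear KRP shares two symbols, while $C_{\rm SNC}\le2-1/177$ (Theorem 6). The single-pair conjecture of [2] therefore does not extend to two-symbol keys or to rates.
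2. On a planar network with three terminals and 21 vertices, a linear KRP shares one symbol, while $C_{\rm SNC}\le1-1/505$ (Theorem 7).
3. For every terminal count $r\ge2$ and key length $\ell\ge1$ with $(r,\ell)\ne(2,1)$, some planar network has a linear KRP of length $\ell$ and $C_{\rm SNC}\le(1-1/531)\ell$ (Theorem 8). By [1, Thm. 4], the excluded case is a true exception.
4. A linear KRP of length $\ell$ on a connected graph implies $C_{\rm SNC}=\Omega(\ell/\log|V|)$ (Theorem 9).

Section II gives the models, and Section III constructs the networks and their KRPs. Section IV proves the entropy inequalities. Sections V–VII derive the separations, and Section VIII gives the simulation.

## II. Key Relay and Interactive Secure Network Coding

A *network* consists of a finite loopless multigraph $G=(V,E)$, a set $U\subseteq V$ of at least two terminals, a finite field $F$, and a family $\mathcal A\subseteq2^E$ of wiretap sets. We take $\mathcal A$ to be closed under subsets and list only its maximal members. For $B\subseteq V$, let $E(B)$ be the set of edges with at least one endpoint in $B$, and $\partial B$ the set with exactly one. Logarithms have base two.

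### A. The Two Models

**Definition 1 (KRP [1]).** The endpoints of each edge $e$ share a symbol $R_e$. These symbols are independent and uniform on $F$. The vertices, which may use private randomness, make finitely many public announcements, forming a transcript $P$. The protocol is *admissible with key length $\ell$* if all terminals compute the same uniform $S\in F^\ell$ and $I(S;P,R_A)=0$ for all $A\in\mathcal A$. It is *linear* if all its maps are $F$-linear.

**Definition 2 (Interactive SNC).** The vertices hold independent finite-valued random variables $K_v$. A code is a finite sequence of transmissions $\tau=1,2,\dots$, each with a prescribed edge and sender. The message $m_\tau$ takes values in an arbitrary finite set. It is a function of the sender's $K_v$ and the earlier messages on the sender's edges. Let $Y_e$ be the list of all messages on $e$, in both directions. The code has *blocklength $n$* if
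$$H(Y_e)\le n\log|F|\qquad(e\in E).$$

**Definition 3 (Capacity).** A rate $\rho$ is *achievable* if there are codes with $n\to\infty$, and variables $S$ determined by $K_V$, such that
$$H(S)\ge(\rho-o(1))\,n\log|F|,\qquad H(S\mid K_u,Y_{E(u)})=o(n),\qquad I(S;Y_A)=o(n)$$
for all $u\in U$ and $A\in\mathcal A$. The supremum of the achievable rates is $C_{\rm SNC}$.

These requirements are deliberately weak. The variable $S$ may be a message held by any terminal or a key generated jointly. By Fano's inequality, vanishing error probability suffices for the second condition when $S$ has $O(n)$ bits. A one-shot code for $\ell$ symbols in any of the models D0, D1, and D2 of [1] achieves rate $\ell$ by repetition, whether or not it is linear.

Silence may be one of the message values. Hence Definition 2 also covers adaptive schedules, provided that the information carried by silences is charged to the edge. For example, each edge may carry $n$ field symbols whose directions depend on the earlier symbols on that edge.

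### B. Cuts and Entropy Increments

For $D\subseteq E$, abbreviate $H(Y_D)$ to $H(D)$, and likewise for conditional entropies. Let $Y_D^{<\tau}$ be the messages on $D$ before transmission $\tau$, and put
$$\eta_\tau(D)=H(m_\tau\mid Y_D^{<\tau}).$$
This quantity cannot increase when $D$ is enlarged. The chain rule gives
$$H(D)=\sum_{\tau\text{ on }D}\eta_\tau(D).\tag{1}$$

**Lemma 1 (Cuts).** Let $B\subseteq V$.

(a) Given the messages on $\partial B$ up to any fixed time, $K_B$ and $K_{V\setminus B}$ are independent.

(b) If $\tau$ is sent from $B$, $\partial B\subseteq D\subseteq E(B)$, and $D'\cap E(B)=\varnothing$, then $\eta_\tau(D\cup D')=\eta_\tau(D)$.

*Proof.* Fix a value $y$ for the history on $\partial B$. From $K_B$ and $y$, one can compute in order all messages sent from $B$. The same holds for the other side. The history equals $y$ exactly when the cut messages computed by each side agree with $y$. This is the intersection of an event depending on $K_B$ with an event depending on $K_{V\setminus B}$, which proves (a).

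Given $Y_{\partial B}^{<\tau}$, the pair $(m_\tau,Y_D^{<\tau})$ is a function of $K_B$, and $Y_{D'}^{<\tau}$ is a function of $K_{V\setminus B}$. Thus (b) follows from (a). ∎

Suppose that $B$ contains some terminals but not all. For a sequence of codes as in Definition 3, Lemma 1(a) gives
$$H(S\mid Y_{\partial B})\le H(S\mid K_B,Y_{\partial B})+H(S\mid K_{V\setminus B},Y_{\partial B})+I(K_B;K_{V\setminus B}\mid Y_{\partial B})=o(n).$$
In particular, $H(S)=O(n)$. Divide all joint entropies of $S$ and the $Y_e$ by $n\log|F|$, and pass to a subsequence along which they converge. We denote the limits by $h$. They obey every linear entropy inequality that holds for all codes. Writing $\rho=h(S)$, we also have
$$h(e)\le1,\qquad h(S\mid A)=\rho\quad(A\in\mathcal A),\qquad h(S\mid\partial B)=0\quad(B\text{ separates two terminals}).\tag{2}$$
To bound $C_{\rm SNC}$, it suffices to bound $\rho$ for every such limit.

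## III. A Ladder Network and Its Key Relay Protocols

### A. The Networks

The ladder has six *rungs*. Rung $i$ consists of vertices $a_i,c_i,b_i$, for $1\le i\le6$. There are also end vertices $s=a_0=b_0$, $a_7$, and $b_7$. Each ladder edge has color 1, 2, or 3, as shown in Fig. 1.

- For $0\le i\le6$, the *rail edges* are $\alpha_i=a_ia_{i+1}$ and $\beta_i=b_ib_{i+1}$. For even $i$, $\alpha_i$ has color 1 and $\beta_i$ has color 2. For odd $i$, the colors are exchanged.
- The *upper pair* $T_i$ consists of two edges $a_ic_i$, of colors 2 and 3.
- The *lower pair* $T_i'$ consists of two edges $c_ib_i$, of colors 1 and 3.

```
     1      2      1      2      1      2      1
 s ---- a1 --- a2 --- a3 --- a4 --- a5 --- a6 --- a7
        ||     ||     ||     ||     ||     ||       colors 2, 3
        c1     c2     c3     c4     c5     c6
        ||     ||     ||     ||     ||     ||       colors 1, 3
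 s ---- b1 --- b2 --- b3 --- b4 --- b5 --- b6 --- b7
     2      1      2      1      2      1      2
```
*Fig. 1. The ladder and its edge colors. The vertex $s$ is drawn twice.*

Let $L$ be the set of these 38 edges, and $E_k$ the set of edges of color $k$. Write $C_i=\{\alpha_i,\beta_i\}$ and $W=C_0\cup\dots\cup C_6$. We add two uncolored *direct edges* $z_1=sa_7$ and $z_2=sb_7$, and call the set of direct edges $Z$. Drawing $z_1$ above the ladder and $z_2$ below it shows that both networks in the following table are planar.

| Network | Terminals | Maximal wiretap sets |
|---|---|---|
| $\mathcal N_2$ | $s$ and $t$, where $a_7$ and $b_7$ are identified as $t$ | $L$, $\{z_1,z_2\}$, $E_1\cup\{z_2\}$, $E_2\cup\{z_1\}$, $E_3\cup\{z_1\}$ |
| $\mathcal N_3$ | $s$, $t_1=a_7$, and $t_2=b_7$ | $L$, $E_1\cup\{z_2\}$, $E_2\cup\{z_1\}$, $E_3\cup\{z_1,z_2\}$ |

### B. The Protocols

**Lemma 2.** Over every finite field, $\mathcal N_2$ has an admissible linear KRP of key length two, and $\mathcal N_3$ has one of key length one.

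*Proof.* Each of the 18 rung vertices has four edges. All three colors occur among them, and one color occurs twice. The vertex announces the difference of the two symbols of the repeated color. It also picks edges $e_1,e_2,e_3$ of colors $1,2,3$ and announces $R_{e_1}-R_{e_2}-R_{e_3}$. Let $P\in F^{36}$ collect these announcements.

Both announcements at a vertex vanish exactly when there is a pair $(x_1,x_2)$ such that its edges of colors $1,2,3$ carry $x_1$, $x_2$, and $x_1-x_2$. Any two colors determine this pair. Adjacent vertices of a rung share edges of two colors, and so do consecutive rungs. Hence $P=0$ exactly when one pair describes the whole ladder.

Put $X_1=R_{\alpha_0}$ and $X_2=R_{\beta_0}$. The linear map $R_L\mapsto(P,X_1,X_2)$ has zero kernel, so it is a bijection of $F^{38}$. Therefore $X_1,X_2,R_{z_1},R_{z_2}$ are uniform and independent given $P$. Moreover, up to a known function of $P$, each edge of color 1, 2, or 3 holds $X_1$, $X_2$, or $X_1-X_2$, respectively. In particular, $a_7$ recovers $X_1$ and $b_7$ recovers $X_2$.

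**Two terminals.** Both terminals compute
$$S=(R_{z_1}-X_1,\;R_{z_2}-X_2).$$
Given $P$, the five wiretap sets reveal
$$(X_1,X_2),\quad(R_{z_1},R_{z_2}),\quad(X_1,R_{z_2}),\quad(X_2,R_{z_1}),\quad(X_1-X_2,R_{z_1}).$$
Each of these pairs, together with $S$, determines all four uniform symbols. Thus $S$ is uniform and independent of each observation.

**Three terminals.** The key is $S=R_{z_1}-X_1$. Terminal $s$ additionally announces $S-(R_{z_2}-X_2)$, so all three terminals can compute $S$. Given all announcements, $S,X_1,X_2$ are uniform and independent. The four wiretap sets reveal the equivalent of
$$(X_1,X_2),\quad(X_1,S+X_2),\quad(X_2,S+X_1),\quad(S+X_1,S+X_2).$$
None of these pairs has $S$ in its span, over any field. Hence $S$ is perfectly secret. ∎

## IV. Entropy Constraints From Causality

### A. A Partition Inequality

For three singleton parts, the next lemma is the inequality of [8, Lemma 6], and the proof is the same.

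**Lemma 3.** Let $\Pi$ be a partition of $V$, and let $\Gamma$ be the set of edges joining different parts. Every code satisfies
$$\sum_{B\in\Pi}H(\partial B)\le H(\Gamma)+\sum_{e\in\Gamma}H(e).\tag{3}$$

*Proof.* Expand all terms by (1). A transmission on $e\in\Gamma$ from part $B$ to part $B'$ contributes $\eta_\tau(\partial B)+\eta_\tau(\partial B')$ to the left side. Lemma 1(b) gives $\eta_\tau(\partial B)=\eta_\tau(\Gamma)$, and monotonicity gives $\eta_\tau(\partial B')\le\eta_\tau(\{e\})$. ∎

### B. An Inequality That the Key Relay Pattern Violates

For $j=1,2,3$, *block $j$* consists of rungs $2j-1$ and $2j$. Let $D_j$ be its four edges of color 3.

**Lemma 4.** Every code on $\mathcal N_2$ or $\mathcal N_3$ satisfies
$$\sum_{j=1}^3\bigl[H(\beta_{2j-1}\mid E_2)+H(\alpha_{2j-1}\mid E_1)\bigr]\le H(L)+\sum_{j=1}^3H(D_j).\tag{4}$$
This remains true if further edges join the terminals.

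For the edge values $X_1$, $X_2$, $X_1-X_2$ of Lemma 2, inequality (4) would read $6\le2+3$. Informally, color 3 must bring one new symbol from the upper rail and another from the lower rail. A block can avoid this only by generating randomness of its own, and three blocks would need more randomness than the pattern contains.

*Proof.* Fix $j$, and let $V_a,V_b,V_c$ be the pairs of $a$-, $b$-, and $c$-vertices in block $j$.

**The lower part of the block.** Put $B=V_b\cup V_c$ and $D=E(B)$. Then $D$ contains $\beta_{2j-1}$ and $D_j$. By (1) and monotonicity,
$$H(\beta_{2j-1}\mid E_2)\le H(D)-H(D\cap E_2)\le\sum_{\tau\text{ on }D\setminus E_2}\eta_\tau(D).$$
The two rail edges in $\partial B$ have color 2. Therefore a transmission in this sum is sent either from $B$, or from $V_a$ on $D_j$.

For a transmission on $D_j$ sent from $V_a\cup V_c$, use $\eta_\tau(D)\le\eta_\tau(D_j)$. Every remaining transmission is sent from $B$, so $\eta_\tau(D)=\eta_\tau(E)$ by Lemma 1(b). We obtain
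$$H(\beta_{2j-1}\mid E_2)\le\sum_{\substack{\tau\text{ on }D_j\\\text{from }V_a\cup V_c}}\eta_\tau(D_j)+\sum_{\tau\text{ from }V_b}\eta_\tau(E)+\sum_{\substack{\tau\text{ on }E_1\\\text{from }V_c}}\eta_\tau(E).\tag{5}$$

**The upper part of the block.** Put $B'=V_a\cup V_c$. The set $E(B')$ contains $\alpha_{2j-1}$ and $D_j$, and the two rail edges in $\partial B'$ have color 1. A transmission on $E(B')\setminus E_1$ is therefore sent either from $B'$, or from $V_b$ on $D_j$. The same expansion, with Lemma 1(b) applied to every transmission from $B'$, gives
$$H(\alpha_{2j-1}\mid E_1)\le\sum_{\substack{\tau\text{ on }D_j\\\text{from }V_b}}\eta_\tau(D_j)+\sum_{\tau\text{ from }V_a}\eta_\tau(E)+\sum_{\substack{\tau\text{ on }E_2\cup E_3\\\text{from }V_c}}\eta_\tau(E).\tag{6}$$

**Adding the bounds.** The first sums in (5) and (6) add up to $H(D_j)$. The other four sums contain each transmission sent from block $j$ exactly once. The blocks are disjoint and send only on $L$. Over all three blocks, these terms therefore total at most
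$$\sum_{\tau\text{ on }L}\eta_\tau(E)\le\sum_{\tau\text{ on }L}\eta_\tau(L)=H(L).$$
This proves (4). ∎

### C. Codes Cannot Approach the Pattern

A code could satisfy (4) by placing additional entropy on the rungs. The partition inequality limits this entropy.

**Lemma 5.** Let $h$ be a limit of normalized entropies of codes on $\mathcal N_2$ or $\mathcal N_3$, with $h(e)\le1$ for $e\in L$. Additional direct edges between terminals are allowed and are included in $Z$. Suppose that, for real numbers $\varepsilon,\omega,\theta$:

(i) $h(e\mid E_1)\ge1-\varepsilon$ for each rail edge $e$ of color 2, $h(e\mid E_2)\ge1-\varepsilon$ for each rail edge $e$ of color 1, and $h(W\mid E_3)\ge1-\varepsilon$;

(ii) $h(W)\le2+\omega\varepsilon$;

(iii) $\sum_{u\in U}h(E(u))-h(Z\mid W)-\sum_{z\in Z}h(z)\ge4-\theta\varepsilon$.

Then $(105+8\omega+4\theta)\,\varepsilon\ge1$.

*Proof.* Put
$$J=\sum_{i=1}^6h(T_i\mid W),\qquad J'=\sum_{i=1}^6h(T_i'\mid W).$$

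**Bounding the rung entropy.** Apply (3) to the partition whose parts are the individual terminals and the sets $\{a_i\}$ and $\{b_i,c_i\}$, $1\le i\le6$. The crossing edges are $Z$, the 14 rail edges, and the 12 edges of the upper pairs.

The boundary of $\{a_i\}$ consists of $T_i$ and two rail edges of different colors. The same is true of $\{b_i,c_i\}$. By (i), two such rail edges have joint entropy at least $2(1-\varepsilon)$. Each of the two boundaries thus has entropy at least $2(1-\varepsilon)+h(T_i\mid W)$. Hence
$$\sum_{u\in U}h(E(u))+24(1-\varepsilon)+2J\le h(W)+h(Z\mid W)+J+26+\sum_{z\in Z}h(z).$$
Conditions (ii) and (iii) give $J\le(\omega+24+\theta)\varepsilon$. The partition with parts $\{a_i,c_i\}$ and $\{b_i\}$ gives the same bound for $J'$.

**Applying the causal inequality.** We have $h(L)\le h(W)+J+J'$. Since $D_j\subseteq E_3$, condition (i) gives
$$h(D_j)=h(W)+h(D_j\mid W)-h(W\mid D_j)\le h(W)+h(D_j\mid W)-(1-\varepsilon).$$
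Also, $\sum_jh(D_j\mid W)\le J+J'$ by subadditivity. The left side of (4) is at least $6(1-\varepsilon)$, again by (i). Substitution into (4) yields
$$9(1-\varepsilon)\le4h(W)+2(J+J')\le8+4\omega\varepsilon+4(\omega+24+\theta)\varepsilon,$$
which is the assertion. ∎

## V. Two Terminals: Separation From Interactive SNC

**Theorem 6.** Over every finite field, $\mathcal N_2$ has an admissible linear KRP of key length two, and
$$C_{\rm SNC}(\mathcal N_2)\le2-\frac1{177}.$$
More generally, add an edge $z_0=st$ that belongs to no wiretap set and has entropy budget $\kappa n\log|F|$, where $\kappa\ge0$. Then $C_{\rm SNC}\le2+\kappa-1/177$.

*Proof.* Lemma 2 supplies the KRP. For the converse, take a limit $h$ as in (2), with $h(z_0)\le\kappa$. Put $Z=\{z_0,z_1,z_2\}$ and write $\rho=2+\kappa-\varepsilon$. For each $0\le i\le6$, the set $C_i\cup Z$ is a cut between $s$ and $t$, so
$$h(S\mid C_i,Z)=0.\tag{7}$$
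We verify the hypotheses of Lemma 5.

**The colors.** Let $e$ be the edge of color 2 in $C_i$. Secrecy against $E_1\cup\{z_2\}$ and (7) give
$$\rho=h(S\mid E_1,z_2)\le h(C_i,Z\mid E_1,z_2)\le h(e\mid E_1)+1+\kappa.$$
Thus $h(e\mid E_1)\ge1-\varepsilon$. The wiretap sets $E_2\cup\{z_1\}$ and $E_3\cup\{z_1\}$ give the other two parts of (i) in the same way.

**The rails.** Secrecy against $\{z_1,z_2\}$ gives $h(S\mid Z)\ge\rho-\kappa=2-\varepsilon$. By (7),
$$2\ge h(C_i)\ge h(C_i\mid Z)=h(S\mid Z)+h(C_i\mid S,Z).$$
Consequently $h(C_i)\ge2-\varepsilon$ and $h(C_i\mid S,Z)\le\varepsilon$. Secrecy against $L$ now gives
$$h(W)+\rho=h(W,S)\le h(C_0,Z)+\sum_{i=1}^6h(C_i\mid S,Z)\le4+\kappa+6\varepsilon.$$
Hence (ii) holds with $\omega=7$.

**The terminals.** By (7) and secrecy against $L$,
$$h(E(s))=h(C_0,Z)\ge h(C_0,S)=h(C_0)+\rho\ge4+\kappa-2\varepsilon.$$
The same bound holds at $t$, using $C_6$. Both $h(Z\mid W)$ and $\sum_zh(z)$ are at most $2+\kappa$. Hence (iii) holds with $\theta=4$.

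Lemma 5 gives $177\varepsilon\ge1$. ∎

## VI. Three Terminals: Separation With a One-Symbol Key

**Theorem 7.** Over every finite field, $\mathcal N_3$ has an admissible linear KRP of key length one, and
$$C_{\rm SNC}(\mathcal N_3)\le1-\frac1{505}.$$

*Proof.* Lemma 2 again supplies the KRP. Take a limit $h$ as in (2), and write $\rho=1-\varepsilon$. Let $B_i$ consist of $s$ and rungs $1,\dots,i$, for $0\le i\le6$. Its boundary is $C_i\cup Z$, so (7) still holds.

**The colors.** The set $B_i\cup\{t_1\}$ separates $s$ from $t_2$, and its boundary is contained in $C_i\cup\{\alpha_6,z_2\}$. Apart from the color-2 edge $e$ of $C_i$, all these edges lie in the wiretap set $E_1\cup\{z_2\}$. Therefore $h(e\mid E_1)\ge\rho$.

The set $B_i\cup\{t_2\}$ and the wiretap set $E_2\cup\{z_1\}$ give the corresponding bound for color 1. Secrecy against $E_3\cup Z$ and (7) give $h(W\mid E_3)\ge\rho$. This proves (i). It follows that $h(e)\ge\rho$ for every rail edge and that $h(C_i)\ge2\rho$.

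**The terminals.** The two edges $\alpha_6,z_1$ at $t_1$ together determine $S$, and each of them alone is a wiretap set. Hence
$$h(\alpha_6\mid S,z_1)=h(\alpha_6\mid z_1)-\rho\le\varepsilon,\qquad h(z_1\mid S,\alpha_6)=h(z_1\mid\alpha_6)-\rho\le\varepsilon,$$
and $h(E(t_1))\ge h(\alpha_6)+\rho\ge2\rho$. The same statements hold for $\beta_6,z_2$ at $t_2$. In particular,
$$h(C_6\mid S,Z)\le2\varepsilon,\qquad h(Z\mid W)\le h(S)+h(Z\mid S,W)\le\rho+2\varepsilon.\tag{8}$$
At $s$, we have $h(E(s))\ge h(C_0)+\rho\ge3\rho$. The left side of (iii) is thus at least
$$7\rho-(\rho+2\varepsilon)-2=4-8\varepsilon,$$
and we may take $\theta=8$.

**The rails.** Fix $0\le i\le5$. Apply (3) to the four parts $B_i$, $B_6\setminus B_i$, $\{t_1\}$, and $\{t_2\}$. Six edges cross this partition, and we obtain
$$h(C_i,Z)+h(C_i,C_6)+4\rho\le h(C_i,C_6,Z)+6.$$
By (7) and (8), $h(C_6\mid C_i,Z)\le2\varepsilon$. Therefore $h(C_i,C_6)\le2+6\varepsilon$. Since $h(C_6)\ge2-2\varepsilon$, we get $h(C_i\mid C_6)\le8\varepsilon$. Finally,
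$$h(W)\le h(C_0,C_6)+\sum_{i=1}^5h(C_i\mid C_6)\le2+46\varepsilon.$$
Thus (ii) holds with $\omega=46$, and Lemma 5 gives $505\varepsilon\ge1$. ∎

## VII. All Terminal Counts and Key Lengths

**Theorem 8.** Let $r\ge2$ and $\ell\ge1$, with $(r,\ell)\ne(2,1)$. There are a planar multigraph, a set of $r$ terminals, and a wiretap family such that, over every finite field, an admissible linear KRP of key length $\ell$ exists and
$$C_{\rm SNC}\le\Bigl(1-\frac1{531}\Bigr)\ell.$$

*Proof.* Whenever we replace an edge by parallel copies, a wiretap set that contained the edge receives all its copies.

Suppose first that $r=2$. Write $\ell=2k+p$, with $k\ge1$ and $p\in\{0,1\}$. Replace every edge of $\mathcal N_2$ by $k$ copies, and add $p$ untapped edges $st$. Run $k$ independent copies of the KRP, and append the symbol of the added edge, if any, to the key. This gives key length $\ell$.

A code of blocklength $n$ on the new network is a code of blocklength $kn$ on the network of Theorem 6 with $\kappa=p/k$. Since $k\ge\ell/3$,
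$$C_{\rm SNC}\le k\Bigl(2+\frac pk-\frac1{177}\Bigr)=\ell-\frac k{177}\le\ell-\frac\ell{531}.$$

Now suppose that $r\ge3$. Replace every edge of $\mathcal N_3$ by $\ell$ copies. Add $r-3$ terminals, each joined only to $s$ by $\ell$ untapped edges. Run $\ell$ copies of the KRP, and let $s$ pass the key to each new terminal by a one-time pad.

In any network code, $s$ can simulate the new terminals itself. A code of blocklength $n$ therefore yields a code of blocklength $\ell n$ on $\mathcal N_3$ with the same $S$. Theorem 7 gives $C_{\rm SNC}\le(1-1/505)\ell$. Both constructions preserve planarity. ∎

For $(r,\ell)=(2,1)$, every admissible KRP can be replaced by a one-shot scalar linear SNC [1, Thm. 4]. Thus, over any given field, **SNC can match every KRP with $r$ terminals and key length $\ell$ if and only if $(r,\ell)=(2,1)$.** The answer is the same for one-shot linear codes and for asymptotic nonlinear codes.

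## VIII. A Logarithmic Simulation of Linear KRP

We finish by limiting the possible advantage of linear key relay.

**Theorem 9.** There is an absolute constant $c$ with the following property. If $G$ is connected and has an admissible linear KRP of key length $\ell$, then
$$C_{\rm SNC}\ge\frac{\ell}{c\log|V|}.$$
This rate is achieved by linear codes that deliver a message from any chosen terminal with zero error and perfect secrecy.

We use two known results.

**The normal form [1, Thm. 2].** For any $u_0\in U$, an admissible linear KRP can be replaced by one with the same key length and no private randomness, of the following form. Each vertex $v$ announces vectors $P_{v,u}\in F^\ell$, for $u\in U\setminus\{u_0\}$, that are linear in $R_{E(v)}$. For suitable matrices $\mathsf A_u$,
$$S=\mathsf A_{u_0}R_{E(u_0)}=\mathsf A_uR_{E(u)}+\sum_{v\in V}P_{v,u}\qquad(u\in U\setminus\{u_0\}).\tag{9}$$

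**Räcke's theorem [10].** A *decomposition tree* is a tree whose leaves are the vertices of $G$. Each tree node is mapped to a vertex of $G$, with leaves mapped to themselves. Each tree edge $f$ is mapped to a path in $G$ between the images of its ends. Let $B_f$ be the set of leaves on one side of $f$. The *load* of $e\in E$ is the sum of $|\partial B_f|$ over the tree edges whose paths use $e$. For an absolute constant $c_0$, every connected $G$ has a distribution on decomposition trees under which each edge has expected load at most $c_0\log|V|$.

*Proof of Theorem 9.* Let $u_0$ hold a uniform message $M\in F^\ell$. One endpoint of each edge $e$ generates $R_e$ and sends it to the other. Define
$$Q_{u_0,u}=P_{u_0,u}+M-S,\qquad Q_{v,u}=P_{v,u}\quad(v\ne u_0).$$
Each vertex can compute its own vectors, and
$$M=\mathsf A_uR_{E(u)}+\sum_{v\in V}Q_{v,u}.\tag{10}$$
The secrecy of $S$ makes $M$ independent of $(Q,R_A)$ for every $A\in\mathcal A$. It remains to deliver the sums in (10) by sending only functions of $Q$.

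**Information crossing a cut.** For $B\subseteq V$, put
$$\Lambda_B=\Bigl(\sum_{v\in B}Q_{v,u}:u\in U\setminus(B\cup\{u_0\})\Bigr).$$
Its definition involves no edge with both ends outside $B$. By (10), it can also be written without any edge that has both ends in $B$. Hence $\Lambda_B$ is a linear function of $R_{\partial B}$ and $M$, and it involves $M$ only if $u_0\in B$.

Suppose that $u_0\in B$ and that some terminal $u$ lies outside $B$. The same comparison in (9) shows that $S-\sum_{v\in B}P_{v,u}$ depends only on $R_{\partial B}$. Since $S$ is uniform and independent of $P$, we get $\ell\le|\partial B|$. In all cases, $\Lambda_B$ therefore ranges over a space of dimension at most $2|\partial B|$.

**Computing on a tree.** In each direction of each tree edge, send $\Lambda_B$, where $B$ is the set of leaves behind the sender. An internal node obtains this vector by adding the appropriate coordinates received on its other edges. One pass toward a root and one pass back produce all these vectors. Each terminal $u\ne u_0$ then knows $\sum_{v\ne u}Q_{v,u}$ and decodes by (10).

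Send the vectors along the paths assigned to the tree edges. An edge of $G$ carries its own symbol $R_e$ and at most four times its load in further symbols. All further symbols are functions of $Q$, so secrecy is perfect. Independent repetitions, with the trees used in the proportions given by Räcke's theorem, approach the rate $\ell/(1+4c_0\log|V|)$. ∎

## IX. Conclusion

Public discussion can raise the secret rate of an undirected network, even when the network is planar and has only two terminals. The advantage holds over every finite field and persists against nonlinear, interactive codes of any blocklength. Together with the equivalence proved in [1], this determines all terminal counts and key lengths for which key relay always reduces to network coding.

The gaps proved here are small, and we have not optimized the constants. Our wiretap families are not threshold families, and we do not determine the nonlinear capacity of the particular $K_4$ example in [1]. For linear KRP, the worst-case ratio of key length to $C_{\rm SNC}$ is at least $177/176.5$ and at most $O(\log|V|)$. Whether this ratio is bounded, and whether the logarithmic bound extends to nonlinear KRP, remain open.
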